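# Simulating Known Transitions in Unknown Linear Mixture Markov Decision Processes by Stopping Few Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear mixture MDPs with feature dimension $d$, horizon $H$ and an unknown transition function. We show that $K$ real episodes can be made to look like episodes of a known MDP. Our polynomial-time simulator announces a sub-stochastic transition function before each episode. At each step it either forwards the true next state or declares the episode stopped. For every agent that is not shown what follows a stop, the whole interaction is within total variation $\delta$ of one governed by the announcements. These lie below the true transition with high probability and change $\widetilde O(dH)$ times. For $\delta\le 1/K$, the expected number of stopped episodes is $\widetilde O(dH\sqrt K)$, with polylogarithmic dependence on $1/\delta$. When $K\ge d^2H^2$, this is worst-case optimal up to logarithmic factors.

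As a consequence, against an oblivious adversary, any expected regret guarantee for announced sub-stochastic transitions carries over to an unknown transition at an additive cost of $\widetilde O(dH^2\sqrt K)$. This covers arbitrary bounded losses, feedback models and comparator sequences. A guarantee for one fixed known sub-stochastic transition also carries over if it holds at stopping times. It then costs $\widetilde O(dH)$ restarts as well, a factor that cannot be removed in general.

## 1 Introduction

Online learning in Markov decision processes (MDPs) with adversarial losses has mostly been developed in two passes. A problem is first solved with a known transition, where losses can be estimated without bias. It is then solved again with an unknown transition, using a new estimator and a new analysis. For bandit feedback, the first pass is due to Zimin & Neu (2013). The second runs from Rosenberg & Mansour (2019) and Jin et al. (2020) to the optimal rates of Li & Tsuchiya (2026b) and Zhang (2026). Aggregate feedback (Cohen et al., 2021) and preference feedback (Tsuchiya et al., 2025) each needed a separate treatment of the unknown transition.

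Zhao et al. (2023) carried out the second pass for linear mixture MDPs with $S$ states and $A$ actions. They observe that an unknown occupancy measure rules out the usual unbiased estimator, and they bound the occupancy error instead. This costs $\widetilde O(dS^2\sqrt K)$, which Li et al. (2024) reduced to $\widetilde O(d\sqrt{HS^3K})$. Zhao et al. ask whether this cost can be freed from $S$, and what can be achieved for losses with more structure. Their upper and lower bounds both add a cost for the transition to the known-transition regret. This suggests a question that does not mention losses at all:

*Can the unknown transition be dealt with once, so that algorithms for known transitions run unchanged?*

We give such a method for linear mixture MDPs. Our simulator, RESIM, shows an algorithm prefixes of real trajectories. Up to a total variation error $\delta$ over the entire run, these prefixes follow a transition function that was announced in advance (Theorem 1). Every probabilistic statement about the algorithm therefore remains true up to $\delta$. The price is $\widetilde O(dH\sqrt K)$ stopped episodes, and Theorem 3 gives a matching lower bound in $d$, $H$ and $K$.

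Table 1 lists the consequences for regret. They hold in expectation and against an oblivious adversary. Simulation cannot avoid some restriction of this kind: an observer who sees the discarded states forces $\Omega(K)$ stops (Theorem 5).

**Table 1:** Regret for linear mixture MDPs with an unknown transition. The first two rows hold with high probability and the last two in expectation. $R$ is the base learner's regret under announced sub-stochastic transitions. $R_0(n)$ is its regret under a fixed known one, at stopping times up to $n$. Here $D=\widetilde O(dH)$.

| Work | Feedback | Comparator | Adversary | Regret |
|---|---|---|---|---|
| Zhao et al. (2023) | bandit | fixed | adaptive | $\widetilde O(\sqrt{HSAK}+dS^2\sqrt K)$ |
| Li et al. (2024); Li & Tsuchiya (2026a) | bandit | fixed | adaptive | $\widetilde O(\sqrt{HSAK}+d\sqrt{HS^3K})$ |
| **Theorem 2(a)** | any | any sequence | oblivious | $R+\widetilde O(dH^2\sqrt K)$ |
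| **Theorem 2(b)** | any | any sequence | oblivious | $2D\,R_0(\lceil K/D\rceil)+\widetilde O(dH^2\sqrt K)$ |

To turn a sample from $P$ into one from a known $Q\le P$, rejection sampling keeps it with probability $Q/P$. Here $P$ is unknown. Substituting a fixed estimate leaves an error of order $K^{-1/2}$ in each episode, which is just large enough for $K$ episodes to reveal.

A coin of unknown bias suggests a remedy. Given the empirical frequency of all tosses *including the latest*, the latest toss has a known law, namely that frequency. Linear mixture MDPs have no such counting statistic in general, so we construct a substitute. RESIM keeps a private Gaussian estimate of the transition parameter. After each transition it moves the estimate by an explicit random amount. Up to negligible error, the move has three properties:

- The estimate keeps its Gaussian law.
- Given the moved estimate, the observed state is distributed as if that estimate were the true parameter.
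- The length of the move is a fresh exponential variable whose rate is affine in the true parameter.

The second property makes rejection sampling possible, and the first lets us repeat it. The third supplies the data from which the parameter is learned.

## 2 Related Work

**RL with adversarial losses.** Linear mixture MDPs with stochastic losses are treated by Ayoub et al. (2020) and Zhou et al. (2021), and with full-information adversarial losses by He et al. (2022). The first two rows of Table 1 give the explicit bounds for bandit feedback. The closest general results are those of Liu et al. (2025a;b). They bound the regret by a decision-estimation coefficient of the joint class of transitions and losses, using an algorithm that solves a saddle-point problem over that class. They do not reduce the problem to a given known-transition algorithm.

Sub-stochastic lower estimates of the transition have been used for optimism by Jin et al. (2023), Cassel & Rosenberg (2024) and Zhang (2026). In those works the data still follow the true transition, and the mismatch is handled in the regret analysis. Here the data themselves follow the lower estimate.

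**Simulation and reductions between experiments.** Recursive residuals (Brown et al., 1975) and the martingale transform of Khmaladze (1981) remove an unknown parameter from a Gaussian process by updating an estimate online. They motivated our construction, which may only keep or discard discrete observations. Bernoulli factories (Keane & O'Brien, 1994) transform an unknown coin using repeated tosses, whereas a state-action pair may be visited only once.

Several ingredients are borrowed:

- The equation for our move also gives the event times of rejection-free samplers for Gaussian targets (Peters & de With, 2012). Its one-dimensional marginal is the classical transition law of the three-dimensional Bessel process.
- We convert exponential variables to Gaussian ones by rejection sampling from a signed kernel, the method of Lou et al. (2024), with a kernel built for our purpose.
- The confidence ellipsoid and the determinant-doubling rule are from Abbasi-Yadkori et al. (2011).
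- The term *imaginary next state* is from Zhao et al. (2023), although ours is drawn at random and has a different role.

## 3 Preliminaries

**Linear mixture MDPs.** The finite state space has layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and the action space $\mathcal A$ is finite. Each episode starts at $s_0$ and advances one layer per step.

**Definition 1.** An MDP is a *linear mixture MDP* if there are known features $\phi(s'|s,a)\in\mathbb R^d$ and unknown vectors $\theta_h$ with $\|\theta_h\|_2\le B$ such that
$$P(s'|s,a)=\langle\phi(s'|s,a),\theta_h\rangle\qquad\text{for all }s\in\mathcal S_h,\ a\in\mathcal A,\ s'\in\mathcal S_{h+1}.$$

The learner knows $B$ and a bound $\Phi\ge\max_{s,a}\sum_{s'}\|\phi(s'|s,a)\|_2$. Necessarily $B\Phi\ge1$. One can take $\Phi=S$ under the normalization of Zhao et al. (2023), and $\Phi=2d$ under that of Zhou et al. (2021).

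**Sub-kernels.** A *sub-kernel* $Q$ assigns weights $Q(s'|s,a)\ge0$ of total mass at most one to the next layer. The missing mass is the probability of a symbol $\perp$, which *stops* the episode. The relation $Q\le P$ is entrywise on states. We write $q^{Q,\pi}(s,a)$ for the probability that policy $\pi$ visits $(s,a)$ under $Q$.

**Losses and feedback.** A *task* specifies a loss $\ell_k(\tau)\in[0,H]$ and a feedback $f_k(\tau)$ for each episode $k$ and each complete or stopped trajectory $\tau$. The feedback may also depend on independent noise. We require two things:

- Stopping a trajectory never increases its loss.
- The learner can compute the feedback of a stopped trajectory from any completion of it and the feedback of that completion.

These requirements place no restriction on complete trajectories, because stopped ones can always be given zero loss and empty feedback. The *standard bandit task* has losses $\ell_k(s,a)\in[0,1]$, which are summed over the visited pairs and revealed at those pairs. For this task, a sub-kernel is an ordinary MDP with one extra zero-loss absorbing state per layer.

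The adversary is *oblivious*: the task and the comparators $\pi_1^*,\dots,\pi_K^*$ are fixed in advance, possibly depending on $P$. Let $V_k^Q(\pi)$ be the expected loss of $\pi$ in episode $k$ under $Q$. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V_k^P(\pi_k)-V_k^P(\pi_k^*)\big).$$

**Notation.** $\mathrm{TV}$ is total variation distance, $\mathrm{Exp}(\rho)$ is the exponential law of rate $\rho$, and $\|x\|_\Lambda^2=x^\top\Lambda x$. The notation $\widetilde O$ hides powers of $\iota=\ln(2HKB\Phi/\delta)$.

### 3.1 Simulators

An *agent* is any randomized rule for choosing actions. It may depend on $P$. For example, it may consist of a learning algorithm together with a task.

A *simulator* stands between the agent and the MDP, and does not know $P$. Before episode $k$ it announces a sub-kernel $Q_k$. It executes each action of the agent and *reports* either the true next state or $\perp$. After $\perp$, the agent sees nothing more of that episode. The simulator has no access to the MDP beyond these $K$ episodes. Let $N_\perp$ be the number of stopped episodes.

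The agent's *view* is the chronological record of the announcements, its own random draws, its actions and the reports.

**Definition 2.** A law of the view is *faithful* if the agent follows its rule and every report, given the view so far, has law $Q_k(\cdot|s,a)$ at the current pair $(s,a)$. The announcements may depend on the past in any way.

A *$\delta$-simulator* is one for which the following holds for every linear mixture MDP with the given features and every agent. The law of the view is within total variation $\delta$ of a faithful law $\mathbb P^\circ$ with $\mathbb P^\circ(Q_k\le P\text{ for all }k)\ge1-\delta$.

## 4 Algorithm

For each layer, RESIM maintains a ridge regression $(\Lambda_h,b_h)$, a rarely refreshed copy $(\bar\Lambda_h,\bar\theta_h)$ that determines the announcement (Section 4.1), and a private estimate $Z_h$ (Section 4.2). Its parameters are
$$\varepsilon=\frac{\delta}{5HK},\qquad\lambda=\frac{\varepsilon^2}{B^2},\qquad\Gamma=d\ln\Big(1+\frac{K^3\Phi^2}{\lambda}\Big),\qquad\beta=1+\sqrt\Gamma+\sqrt{2\ln(1/\varepsilon)},$$
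$$J=5+\lceil\ln(1/\varepsilon)\rceil,\qquad\kappa=\frac1{8\sqrt2\,J^{5/2}}.$$

**Algorithm 1** Residual Simulator (RESIM)

*Initialization.* For every $h$, set $\Lambda_h=\bar\Lambda_h=\lambda I$ and $b_h=\bar\theta_h=0$. Draw $Z_h\sim\mathcal N(0,\lambda^{-1}I)$ independently.

*Before episode $k$.* For every $h$ with $\det\Lambda_h>2\det\bar\Lambda_h$, set $\bar\Lambda_h=\Lambda_h$ and $\bar\theta_h=\Lambda_h^{-1}b_h$. Announce the sub-kernel $Q_k$ given by (4).

*When the agent plays $a$ at $s\in\mathcal S_h$.* We drop the index $h$ and use the quantities of Section 4.1.

1. Observe the true next state $s'$. With probability $1/(1+C)$, set $y=s'$. Otherwise draw an imaginary next state $y$ with probabilities $c_y/C$.
2. Draw $E\sim\mathrm{Exp}(1)$. Let $T$ be the positive root of $r_y(Z)T+\frac12\|\psi_y\|^2_{\Lambda^{-1}}T^2=E$. Set $Z\leftarrow Z+T\Lambda^{-1}\psi_y$.
3. Accept $y$ with probability $\min\{1,\underline r_y/r_y(Z)\}$, using the new $Z$.
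4. If $y$ is accepted, draw $Y=\mathsf G(\overline r_yT)$ as in Lemma 2 and $\xi\sim\mathcal N(0,1)$. Put
$$x=\frac{\kappa\psi_y}{\overline r_y},\qquad Y^\pm=\frac{Y\pm\xi}{\sqrt2}-\frac{\kappa(\nu+c_y)}{\overline r_y}.$$
Then set $Z\leftarrow(\Lambda+xx^\top)^{-1}(\Lambda Z+xY^-)$, $b\leftarrow b+xY^+$ and $\Lambda\leftarrow\Lambda+xx^\top$, in this order.
5. Report $y$ if it was accepted and $c_y=0$. Otherwise report $\perp$.

Imaginary states have $c_y>0$, so every reported state is the true next state.

### 4.1 Confidence Sets

Fix $s\in\mathcal S_h$ and $a\in\mathcal A$, and let $y$ range over $\mathcal S_{h+1}$. Put $\nu=1/|\mathcal S_{h+1}|$ and center the features:
$$\psi_y=\phi(y|s,a)-\nu\sum_{y'}\phi(y'|s,a).$$
Then $P(y|s,a)=\nu+\langle\psi_y,\theta_h\rangle$, $\sum_y\psi_y=0$ and $\sum_y\|\psi_y\|_2\le2\Phi$.

Define an estimate, a width and a padding:
$$m_y=\nu+\langle\psi_y,\bar\theta_h\rangle,\qquad w_y=2\beta\|\psi_y\|_{\bar\Lambda_h^{-1}}+\frac{\|\psi_y\|_2}{2K\Phi},\qquad c_y=\max\{0,\,2w_y-m_y\}.$$
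The padding adds known mass to each state whose estimated probability is small compared with its width. Let $C=\sum_yc_y$ and $W=\sum_yw_y$, and set
$$r_y(z)=\nu+c_y+\langle\psi_y,z\rangle,\qquad\underline r_y=m_y+c_y-w_y,\qquad\overline r_y=m_y+c_y+w_y.$$
Line 1 selects $y$ with probability $r_y(\theta_h)/(1+C)$.

The definitions give
$$\underline r_y>0,\qquad\underline r_y\ge w_y\ \text{ with equality if }c_y>0,\qquad3w_y\le\overline r_y\le3\underline r_y.\tag{1}$$
For the first claim, note that $w_y=0$ forces $\psi_y=0$ and $\underline r_y=\nu$. Since the centered features sum to zero,
$$\sum_yr_y(z)=1+C\ \text{ for all }z\in\mathbb R^d,\qquad\sum_y\underline r_y=1+C-W.\tag{2}$$
By the Cauchy–Schwarz inequality,
$$\|z-\bar\theta_h\|_{\bar\Lambda_h}\le2\beta\quad\Longrightarrow\quad\underline r_y\le r_y(z)\le\overline r_y\ \text{ for all }y.\tag{3}$$
The announcement is
$$Q_k(y|s,a)=\frac{\underline r_y\,\mathbb I\{c_y=0\}}{1+C},\tag{4}$$
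which is a sub-kernel by (1) and (2).

### 4.2 Private Estimates and Gaussian Measurements

The following identity explains line 2. It is the main step of the paper.

**Lemma 1.** *Let $Z\sim\mathcal N(\theta,\Lambda^{-1})$ have density $g$, and let $E\sim\mathrm{Exp}(1)$ be independent of $Z$. Let $r$ be an affine function with gradient $\psi$, and put $\sigma^2=\|\psi\|^2_{\Lambda^{-1}}$. If $\psi=0$, assume $r>0$. Let $T$ be the positive root of $r(Z)T+\sigma^2T^2/2=E$, and let $Z'=Z+T\Lambda^{-1}\psi$. Then $(Z',T)$ has density*
$$g(z)\,r(z)\,e^{-r(\theta)t}\qquad\text{on }\{t>0,\ \sigma^2t<2r(z)\}.$$

Multiply this density by the probability of $y$ in line 1. Apart from a region of negligible mass, the triple $(Z',y,T)$ then has density
$$g(z)\cdot\frac{r_y(z)}{1+C}\cdot r_y(\theta)e^{-r_y(\theta)t}.\tag{5}$$
The three factors are the three properties listed in the introduction. The middle factor is known to the simulator, and line 3 cancels its dependence on $z$.

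To sharpen $Z$ while keeping it Gaussian, we convert $T$ into a Gaussian observation.

**Lemma 2.** *There is an explicit randomized map $\mathsf G$, depending only on $\varepsilon$, such that for every $\rho\in(0,1]$ and $T\sim\mathrm{Exp}(\rho)$, the law of $\mathsf G(T)$ is within total variation $\varepsilon$ of $\mathcal N(\sqrt2\,\kappa\rho,1)$.*

Line 4 splits this observation into two independent copies. The copy $Y^+$ may influence later announcements. The copy $Y^-$ enters only the private estimate. Both lemmas are proved in Appendix A.

## 5 Analysis

We first state the simulation guarantee, then its consequences for regret, and then the lower bounds.

### 5.1 Simulation Upper Bound

**Theorem 1.** *For every feature map and every $\delta\in(0,1/2]$, RESIM is a $\delta$-simulator. Its announcements form at most $D=1+\lfloor H\Gamma/\ln2\rfloor=O(dH\iota)$ constant pieces. For every linear mixture MDP and every agent,*
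$$\mathbb E N_\perp\le2H+\frac{24\beta}{\kappa}H\sqrt{K\Gamma}+\delta K=O\big(dH\sqrt K\,\iota^{7/2}\big)+\delta K.$$
*Each step takes $O(Sd^2)+\mathrm{poly}(\iota)$ real arithmetic operations in expectation.*

*Proof sketch.* The invariant is that, given everything that can affect the agent, the $Z_h$ are independent with laws $\mathcal N(\theta_h,\Lambda_h^{-1})$. By (5) and Lemma 2, each step preserves the invariant and produces a report with law $Q_k$, up to error $O(\varepsilon)$. The probability of a stop is bounded in terms of the expected norm $\|x\|_{\Lambda^{-1}}$ of the new regression feature. The elliptical potential argument sums these norms. Appendix B.1 gives the full proof. ∎

**Remark 1.** Under a faithful law, the ordinary estimator $\ell_k(s,a)\,\mathbb I\{(s,a)\text{ is visited before a stop}\}/q^{Q_k,\pi_k}(s,a)$ is unbiased wherever its denominator is positive. No occupancy error remains to be bounded. The numbers of states and actions affect $\mathbb EN_\perp$ only through $\ln\Phi$.

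### 5.2 Regret Upper Bounds

We place a *base learner* behind RESIM with $\delta=1/(2K)$. It receives $Q_k$ and chooses $\pi_k$, which is executed for the whole real episode. It is then given only the reported trajectory and the feedback of that trajectory. Write $\Delta_k=V_k^{Q_k}(\pi_k)-V_k^{Q_k}(\pi_k^*)$.

**Theorem 2.** *Fix a linear mixture MDP, a task and a comparator sequence.*

*(a) Suppose that the base learner satisfies $\mathbb E\sum_k\Delta_k\le R$ under every faithful law in which all $Q_k\le P$. Then*
$$\mathrm{Reg}(K)\le R+\widetilde O(dH^2\sqrt K).$$

*(b) Suppose instead that it has the following guarantee for some $R_0(n)\ge0$. When it is started at any episode with any fixed known $Q\le P$, the expected sum of the $\Delta_k$ up to any randomized stopping time of at most $n$ episodes is at most $R_0(n)$. Restart it whenever $Q_k$ changes or its current run reaches $\lceil K/D\rceil$ episodes. Then*
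$$\mathrm{Reg}(K)\le2D\,R_0(\lceil K/D\rceil)+\widetilde O(dH^2\sqrt K).$$

*Proof sketch.* The real loss exceeds the reported loss by at most $HN_\perp$. The comparators lose no more under $Q_k$ than under $P$. In (b), there are at most $2D$ runs. See Appendix B.2. ∎

**Remark 2.** A proof that combines a pathwise mirror descent inequality with conditional moment bounds yields the hypothesis of (b) by optional stopping. Under that hypothesis, a rate $n^\alpha$ with $\alpha\ge1/2$ keeps its exponent when the transition is unknown.

The additive term is optimal in $d$ and $K$, and within $\sqrt H$ of optimal in $H$, up to logarithmic factors. Indeed, a fixed known loss function allows $R=0$, while Zhou et al. (2021) prove regret $\Omega(dH^{3/2}\sqrt K)$ for that case when $K$ is large.

As an example of (a), we use EXP4 (Auer et al., 2002). Its variance is controlled by coverability (Xie et al., 2023).

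**Corollary 1.** *Consider the standard bandit task with arbitrary oblivious losses. Suppose that the learner is given a finite policy class $\Pi$, an integer $M\ge1$ and a bound $C_\Pi\ge\sum_{s,a}\max_{\pi\in\Pi}q^{P,\pi}(s,a)$. Against every comparator sequence in $\Pi$ with at most $M$ constant pieces, it can guarantee*
$$\mathrm{Reg}(K)\le\sqrt{2HC_\Pi KM\ln(K|\Pi|)}+\widetilde O(dH^2\sqrt K).$$

The first term is exactly the bound that the same argument gives for a known transition.

### 5.3 Lower Bounds

The number of stops in Theorem 1 is optimal up to logarithmic factors.

**Theorem 3.** *Let $d,H\ge2$, $K\ge d^2H^2$ and $\delta\le1/K$. There is a feature map with $2^{d-1}$ actions and $B=\Phi=2$ such that every $\delta$-simulator has, for some MDP and agent,*
$$\mathbb EN_\perp\ge\tfrac1{32}(d-1)(H-1)\sqrt K-2.$$

The factor $D$ in Theorem 2(b) is also needed in general.

**Theorem 4.** *Let $d\ge2$, $H\ge3$ and $G=(d-1)(H-2)$. Let $A\ge\max\{4,G\}$ be even, and let $K=\lceil GA^{3/2}\rceil$. There is a family of linear mixture MDPs with common features and $B=\Phi=2$, and a family of standard bandit tasks, with the following properties.*

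- *One base learner satisfies the hypothesis of Theorem 2(b) on all of them, with $R_0\equiv A/2$.*
- *Every learner that does not know the transition has regret at least $GR_0/64$ on one of them.*

For fixed $d$ and $H$, the additive term $\widetilde O(dH^2\sqrt K)$ is $o(A)$ in this family, so it cannot account for the factor $G$. The theorem concerns a constant $R_0$ and does not assert tightness for every rate $R_0(n)$.

Finally, the discarded states must stay hidden.

**Theorem 5.** *Suppose that the view in Definition 2 also contains the true next state at each stop. Let $K\ge4096$ and $\delta\le1/K$. There is a feature map with $d=H=2$ and $B=\Phi=2$ such that every $\delta$-simulator has $\mathbb EN_\perp\ge K/1024$ on some MDP.*

*Proof sketches.* For Theorem 3, a valid announcement that rarely stops under any action would locate $\theta$ more accurately than $K$ episodes allow. For Theorem 4, a learner who knows the transition searches for one good action in one chain of states, while an uninformed learner must explore a constant fraction of $G$ chains. For Theorem 5, rare visible stops would estimate the bias of a coin faster than $K^{-1/2}$. Appendix C gives the full proofs. ∎

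## 6 Conclusions

An unknown linear mixture MDP can be presented to an agent as a known, occasionally updated MDP by stopping $\widetilde O(dH\sqrt K)$ episodes, and in the worst case this many are needed. Against an oblivious adversary, this separates the learning of the transition from the design of loss estimators.

Two limitations remain. We do not cover adversaries that observe complete trajectories, which Zhao et al. (2023) allow. The additive regret term is also a factor $\sqrt H$ above the lower bound. It would be interesting to know which nonlinear transition families admit an identity like (5).

## A Auxiliary Lemmas

**Proof of Lemma 1.** Condition on $Z=z_0$. The map $e(t)=r(z_0)t+\sigma^2t^2/2$ is an increasing bijection from $\{t>0:e(t)>0\}$ onto $(0,\infty)$. Hence $T$ has conditional density $(r(z_0)+\sigma^2t)\exp(-e(t))$ on that set.

The change of variables $(z_0,t)\mapsto(z,t)$ with $z=z_0+t\Lambda^{-1}\psi$ has Jacobian one. It gives
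$$r(z_0)+\sigma^2t=r(z),\qquad e(t)=t\,r(z)-\sigma^2t^2/2.$$
In particular, $e(t)>0$ becomes $\sigma^2t<2r(z)$.

Expanding the Gaussian exponent and using $\langle\psi,z-\theta\rangle=r(z)-r(\theta)$, we get
$$g(z-t\Lambda^{-1}\psi)=g(z)\exp\big(t\,r(z)-t\,r(\theta)-\sigma^2t^2/2\big).$$
Multiplying by $r(z)\exp(-e(t))$ leaves $g(z)r(z)e^{-r(\theta)t}$. ∎

**Proof of Lemma 2.** Put $\mu=\sqrt2\kappa=1/(8J^{5/2})$ and $\alpha=2J^2\mu=1/(4\sqrt J)$.

*Step 1: estimating powers of $\rho$.* Let $L_i$ be the Legendre polynomials shifted to $[0,1]$. They are orthogonal, with $|L_i|\le1$ and $\int_0^1L_i^2=1/(2i+1)$. For $1\le j\le J$, define
$$\chi_j(t)=(-1)^{j-1}\,\mathbb I\{t\le1\}\sum_{i=0}^{J-1}(2i+1)L_i^{(j-1)}(0)L_i(t).$$
By orthogonality, $\int_0^1\chi_jp=(-1)^{j-1}p^{(j-1)}(0)$ for every polynomial $p$ of degree less than $J$.

For such polynomials, Markov's inequality gives $\|p'\|_\infty\le2J^2\|p\|_\infty$ on $[0,1]$. Therefore $|\chi_j|\le J^2(2J^2)^{j-1}\le(2J^2)^j$.

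Let $p$ be the Taylor polynomial of $e^{-\rho t}$ of degree $J-1$. Its error on $[0,1]$ is at most $1/J!$, and $\int_0^1\chi_jp=\rho^{j-1}$. Since $\mathbb E\chi_j(T)=\rho\int_0^1\chi_j(t)e^{-\rho t}dt$, we obtain
$$|\mathbb E\chi_j(T)-\rho^j|\le(2J^2)^j/J!.\tag{6}$$

*Step 2: a signed kernel.* Let $\gamma$ be the standard normal density. The Hermite polynomials are defined by $e^{uv-u^2/2}=\sum_ju^j\mathrm{He}_j(v)/j!$. They are orthogonal in $L^2(\gamma)$, with squared norms $j!$. Set
$$F_t(v)=\sum_{j=1}^J\frac{\mu^j}{j!}\chi_j(t)\,\mathrm{He}_j(v).$$
For every $t$, we have $\int F_t\gamma=0$ and $\|F_t\|^2_{L^2(\gamma)}\le e^{\alpha^2}-1\le1/2$.

The target density is $\gamma(v)e^{\mu\rho v-\mu^2\rho^2/2}$. By (6) and orthogonality,
$$\big\|1+\mathbb EF_T-e^{\mu\rho v-\mu^2\rho^2/2}\big\|^2_{L^2(\gamma)}\le\frac{e^{\alpha^2}-1}{(J!)^2}+\sum_{j>J}\frac{\mu^{2j}}{j!}\le2e^{-2J}.$$
Here we used $\mu\le1/e$, and $J!\ge e^J$ for $J\ge6$. Thus $\gamma(1+\mathbb EF_T)$ is within $2e^{-J}$ of the target in $L^1$.

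*Step 3: making the kernel nonnegative.* Comparing coefficients in the generating function gives $|F_t(v)|\le e^{\alpha|v|+\alpha^2/2}-1$. This is at most one when $|v|\le2\sqrt J$.

Let $\bar F_t(v)=F_t(v)\,\mathbb I\{|v|\le2\sqrt J\}$. Define $\mathsf G(t)$ to have density proportional to $\gamma(1+\bar F_t)$.

The normal mass of $\{|v|>2\sqrt J\}$ is at most $2e^{-2J}$. By Cauchy–Schwarz, $\int|F_t-\bar F_t|\gamma\le e^{-J}$. So the normalizing constant is within $e^{-J}$ of one, and the density of $\mathsf G(t)$ is within $2e^{-J}$ of $\gamma(1+F_t)$ in $L^1$.

Averaging over $T$ and adding Step 2 gives $L^1$ error at most $4e^{-J}$. The total variation is therefore at most $2e^{-J}\le\varepsilon$. ∎

We also use the following published bound.

**Lemma 3** (Abbasi-Yadkori et al., 2011, Theorem 2). *Let $Y_t=\langle x_t,\theta\rangle+\eta_t$, where $x_t$ is predictable, $\eta_t$ is conditionally $1$-sub-Gaussian and $\|\theta\|_2\le B$. Put $\Lambda_t=\lambda I+\sum_{i\le t}x_ix_i^\top$ and $b_t=\sum_{i\le t}x_iY_i$. With probability at least $1-\varepsilon$, for all $t\ge0$,*
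$$\|\Lambda_t^{-1}b_t-\theta\|_{\Lambda_t}\le\sqrt\lambda B+\sqrt{2\ln(1/\varepsilon)+\ln\det(\Lambda_t/\lambda)}.$$

## B Omitted Analysis of the Upper Bounds

### B.1 Proof of Theorem 1

The *label* $o$ of a step is $y$ if $y$ was accepted, and $\varnothing$ otherwise. The *public history* consists of the view, the labels and the values $Y^+$. It determines all of $\Lambda_h$, $b_h$, $\bar\Lambda_h$ and $\bar\theta_h$. We set $x=0$ when nothing is accepted or the layer is not reached.

**The ideal process.** Define a law $\mathbb P^\circ$ of the public history by generating each step as follows.

- Draw $o=y$ with probability $\underline r_y/(1+C)$, and $o=\varnothing$ with the remaining probability $W/(1+C)$.
- Given $o=y$, put $x=\kappa\psi_y/\overline r_y$ and draw $Y^+\sim\mathcal N(\langle x,\theta_h\rangle,1)$.

The agent, the announcements, the reports and the updates of $(\Lambda_h,b_h)$ follow the same rules as before. By (4), each report has law $Q_k(\cdot|s,a)$ given the public history, and hence also given the view. So the view is faithful under $\mathbb P^\circ$.

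**Number of announcements.** We have $\overline r_y\ge3w_y\ge3\|\psi_y\|_2/(2K\Phi)$, so $\|x\|_2\le K\Phi$. Each layer is updated at most once per episode. In both the real and the ideal process, it follows that
$$\ln\det(\Lambda_h/\lambda)\le\Gamma.\tag{7}$$
Every refresh more than doubles $\det\bar\Lambda_h$. Hence there are at most $\Gamma/\ln2$ refreshes per layer and at most $D$ constant pieces.

**Domination.** Apply Lemma 3 and (7) under $\mathbb P^\circ$. For each $h$, with probability at least $1-\varepsilon$, at all times
$$\|\bar\theta_h-\theta_h\|_{\bar\Lambda_h}\le\beta.\tag{8}$$
If (8) holds and $c_y=0$, then (3) gives $Q_k(y|s,a)\le\underline r_y\le r_y(\theta_h)=P(y|s,a)$. If $c_y>0$, then $Q_k(y|s,a)=0$. Thus all $Q_k\le P$ with $\mathbb P^\circ$-probability at least $1-H\varepsilon\ge1-\delta$.

**One step.** We next compare a real step with an ideal one.

**Lemma 4.** *Fix a public history that ends with an action at layer $h$ and satisfies (8). Drop the index $h$, and suppose $Z\sim\mathcal N(\theta,\Lambda^{-1})$. After lines 1–4, the joint law of $(o,Y^+,Z_{\rm new})$ is within total variation $3\varepsilon$ of the following law: $(o,Y^+)$ is drawn as in the ideal process, and conditionally on it, $Z_{\rm new}\sim\mathcal N(\theta,\Lambda_{\rm new}^{-1})$.*

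*Proof.* Let $g$ be the density of $Z$, let $\sigma_y=\|\psi_y\|_{\Lambda^{-1}}$, and let $\mathcal G=\{z:\|z-\theta\|_\Lambda\le\beta\}$.

Since $B\Phi\ge1$ and $\varepsilon\le1/10$, we have $\Gamma\ge d$. Hence $\beta\ge\sqrt d+\sqrt{2\ln(1/\varepsilon)}$, and Gaussian concentration gives $\int_{\mathcal G}g\ge1-\varepsilon$.

Because $\bar\Lambda\preceq\Lambda$ and (8) holds, every $z\in\mathcal G$ satisfies the hypothesis of (3). Together with (1), this gives
$$2\beta\sigma_y\le w_y\le\underline r_y\le r_y(z)\le\overline r_y\qquad\text{for all }z\in\mathcal G.\tag{9}$$
This includes $z=\theta$.

Consider the following reference experiment.

1. Draw $Z'\sim g$. Put $\tilde Z=Z'$ if $Z'\in\mathcal G$, and $\tilde Z=\theta$ otherwise.
2. Draw $y$ with probability $r_y(\tilde Z)/(1+C)$.
3. Draw $T\sim\mathrm{Exp}(r_y(\theta))$.
4. Accept $y$ with probability $\underline r_y/r_y(\tilde Z)$.

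This is well defined by (2) and (9). By Lemma 1, the real and reference laws of $(Z',y,T,\text{acceptance})$ agree on the event
$$\{Z'\in\mathcal G,\ \sigma_y^2T<2r_y(Z')\}.$$
Indeed, both have density (5) there, and both use the same acceptance probability.

In the reference experiment, fix $Z'\in\mathcal G$ and $y$. If $\sigma_y=0$, the second condition always holds. Otherwise, by (9), it fails with probability
$$\exp\big(-2r_y(\theta)r_y(Z')/\sigma_y^2\big)\le e^{-8\beta^2}\le\varepsilon.$$
The event therefore has probability at least $1-2\varepsilon$, so the two laws are within total variation $2\varepsilon$.

In the reference experiment,
$$\Pr(o=y,\ T\in dt\mid Z')=\frac{\underline r_y}{1+C}\,r_y(\theta)e^{-r_y(\theta)t}\,dt.$$
The right side does not involve $Z'$. Thus $o$ has its ideal law, and $Z'\sim g$ given $o$. This settles the case $o=\varnothing$, where $Z_{\rm new}=Z'$.

Given $o=y$, the variable $\overline r_yT$ is independent of $Z'$ and is exponential with rate $\rho=r_y(\theta)/\overline r_y\in(0,1]$. By Lemma 2, at a further cost of $\varepsilon$ we may replace $Y$ by a $\mathcal N(\sqrt2\kappa\rho,1)$ variable independent of $Z'$.

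Then $Y^+$, $Y^-$ and $Z'$ are independent, and $Y^\pm\sim\mathcal N(\langle x,\theta\rangle,1)$. The vector $\Lambda Z'+xY^-$ is Gaussian with mean $\Lambda_{\rm new}\theta$ and covariance $\Lambda_{\rm new}=\Lambda+xx^\top$. Hence $Z_{\rm new}\sim\mathcal N(\theta,\Lambda_{\rm new}^{-1})$, independently of $Y^+$. ∎

**Total variation.** Index the $HK$ steps by $t$, and let steps after a stop do nothing. Let $\mathsf P_t$ be the real joint law of the public history and $(Z_h)_h$ after $t$ steps. Let $\mathsf I_t$ be the law in which the public history follows $\mathbb P^\circ$ and, given it, the $Z_h$ are independent with laws $\mathcal N(\theta_h,\Lambda_h^{-1})$.

Pinsker's inequality gives $\mathrm{TV}(\mathsf P_0,\mathsf I_0)\le H\sqrt\lambda B/2=H\varepsilon/2$.

Let $\mathsf K_t$ be the Markov kernel of real step $t$, including any announcement and the agent's action. The announcement and the action use only the public history and fresh randomness, so they preserve the conditional law of $(Z_h)_h$. The rest of the step involves only one $Z_h$.

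Under $\mathsf I_{t-1}$, condition (8) fails for that layer with probability at most $\varepsilon$. Lemma 4 therefore gives $\mathrm{TV}(\mathsf I_{t-1}\mathsf K_t,\mathsf I_t)\le4\varepsilon$. Markov kernels do not increase total variation, so
$$\mathrm{TV}(\mathsf P_t,\mathsf I_t)\le\mathrm{TV}(\mathsf P_{t-1},\mathsf I_{t-1})+4\varepsilon.$$
The final distance is at most $H\varepsilon/2+4HK\varepsilon\le\delta$. Hence RESIM is a $\delta$-simulator.

**Number of stops.** Work under $\mathbb P^\circ$, and condition on the history up to an action. By (1), (2) and (4), the probability of a stop is
$$\frac{W+\sum_{y:c_y>0}w_y}{1+C}\le\frac{2W}{1+C}\le\frac2K+\frac{4\beta}{1+C}\sum_y\|\psi_y\|_{\bar\Lambda^{-1}}.$$
Since $\overline r_y\le3\underline r_y$, the conditional expectation of $\|x\|_{\bar\Lambda^{-1}}$ is
$$\sum_y\frac{\underline r_y}{1+C}\cdot\frac{\kappa\|\psi_y\|_{\bar\Lambda^{-1}}}{\overline r_y}\ge\frac{\kappa}{3(1+C)}\sum_y\|\psi_y\|_{\bar\Lambda^{-1}}.$$
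Write $x_{k,h}$, $\Lambda_{k,h}$ and $\bar\Lambda_{k,h}$ for the feature at step $(k,h)$ and the matrices just before it. Summing over steps gives
$$\mathbb E^\circ N_\perp\le2H+\frac{12\beta}{\kappa}\,\mathbb E^\circ\sum_{h,k}\|x_{k,h}\|_{\bar\Lambda_{k,h}^{-1}}.\tag{10}$$

We have $\bar\Lambda_{k,h}\preceq\Lambda_{k,h}$ and $\det\Lambda_{k,h}\le2\det\bar\Lambda_{k,h}$, which together imply $\Lambda_{k,h}\preceq2\bar\Lambda_{k,h}$. Also $\|x_{k,h}\|_{\Lambda_{k,h}^{-1}}\le\kappa/(6\beta)\le1$, because $\overline r_y\ge3w_y$.

Use $u\le2\ln(1+u)$ on $[0,1]$, the matrix determinant lemma and (7). For each $h$, they give
$$\sum_k\|x_{k,h}\|^2_{\bar\Lambda_{k,h}^{-1}}\le4\sum_k\ln\big(1+\|x_{k,h}\|^2_{\Lambda_{k,h}^{-1}}\big)\le4\Gamma.$$
By Cauchy–Schwarz, the double sum in (10) is at most $2H\sqrt{K\Gamma}$. Passing from $\mathbb P^\circ$ to the real law adds at most $\delta K$. This proves the bound on $\mathbb EN_\perp$. Appendix D gives the running time. ∎

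### B.2 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The base learner and the task together form an agent, because the feedback passed to the base learner depends only on the reported trajectory and independent noise. The second requirement on tasks ensures that the real learner can supply this feedback.

Let $\mathcal L\in[0,HK]$ be the total loss of the reported trajectories. It is a function of the view. Episodes that are not stopped are reported in full, so the real total loss is at most $\mathcal L+HN_\perp$.

Modify the faithful law $\mathbb P^\circ$ as follows. At the first announcement that violates $Q_k\le P$, announce $P$ instead, and use $P$ in all remaining episodes. Call the resulting law $\mathbb P'$.

This law is faithful, and all its announcements satisfy $Q_k\le P$. It has at most $D$ constant pieces, since a first violation can occur only at the start of a piece. It is within $\delta$ of $\mathbb P^\circ$, and hence within $2\delta$ of the real law. Therefore
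$$\mathbb E\sum_kV_k^P(\pi_k)\le\mathbb E'\mathcal L+2\delta HK+H\,\mathbb EN_\perp=\mathbb E'\sum_kV_k^{Q_k}(\pi_k)+H+H\,\mathbb EN_\perp.$$

If $Q\le P$, a trajectory under $Q$ can be obtained from one under $P$ by stopping at each transition with probability $1-Q/P$. Stopping does not increase the loss, so $V_k^Q(\pi)\le V_k^P(\pi)$ for every $\pi$. Consequently,
$$\mathrm{Reg}(K)\le\mathbb E'\sum_k\Delta_k+H+H\,\mathbb EN_\perp.$$
Theorem 1 now proves (a).

For (b), at most $D$ runs reach length $\lceil K/D\rceil$, and at most $D$ runs end with a constant piece. So there are at most $2D$ runs.

Condition on the view at the start of a run. Under $\mathbb P'$, the fresh base learner interacts with a fixed known $Q\le P$. Whether the run continues is decided before each next episode, so its end is a randomized stopping time. Each run therefore contributes at most $R_0(\lceil K/D\rceil)$ in expectation. Summing over the runs proves (b). ∎

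**Proof of Corollary 1.** Run exponential weights with rate $\eta$ over the admissible comparator sequences, of which there are at most $(K|\Pi|)^M$. Let $p_k$ be the induced law of the policy in episode $k$. Put $\bar q_k=\sum_\pi p_k(\pi)q^{Q_k,\pi}$, and use the estimates
$$\widehat V_k(\pi)=\sum_{(s,a)\text{ in the reported trajectory}}\frac{q^{Q_k,\pi}(s,a)}{\bar q_k(s,a)}\,\ell_k(s,a).$$
Under a faithful law, $\widehat V_k(\pi)$ is conditionally unbiased for $V_k^{Q_k}(\pi)$, because $p_k$ has full support.

The sum has at most $H$ terms. If $Q_k\le P$, Cauchy–Schwarz bounds the conditional expectation of $\sum_\pi p_k(\pi)\widehat V_k(\pi)^2$ by
$$H\sum_{s,a:\,\bar q_k(s,a)>0}\frac{\sum_\pi p_k(\pi)q^{Q_k,\pi}(s,a)^2}{\bar q_k(s,a)}\le H\sum_{s,a}\max_{\pi\in\Pi}q^{Q_k,\pi}(s,a)\le HC_\Pi.$$
The exponential weights inequality for nonnegative losses then gives
$$\mathbb E\sum_k\Delta_k\le\frac{M\ln(K|\Pi|)}{\eta}+\frac{\eta HC_\Pi K}{2}.$$
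Optimize $\eta$ and apply Theorem 2(a). ∎

## C Omitted Analysis of the Lower Bounds

We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{16}3(p-p')^2$ for $p'\in[1/4,3/4]$.

**Proof of Theorem 3.** We use a hypercube family in the style of Zhou et al. (2021). Put $n=d-1$ and $\zeta=1/(8\sqrt K)$. Each interior layer has two states, $+$ and $-$, and $\mathcal A=\{\pm1\}^n$. For $h\le H-2$, let
$$\phi(\pm|s,a)=\tfrac12\big(1,\pm a/\sqrt n\big),\qquad\theta_h=\big(1,2\zeta\sqrt n\,v_h\big),\qquad v_h\in\{\pm1\}^n.$$
Then $P_v(\pm|s,a)=\frac12\pm\zeta\langle a,v_h\rangle$. The last transition has feature and parameter $e_1$.

The assumption on $K$ gives $\zeta n(H-1)\le1/8$. So the probabilities above lie in $[1/4,3/4]$, and $B=\Phi=2$ is valid.

Let the agent always choose an action with the largest announced stopping probability. This agent does not depend on $v$. Let $\hat v_k$ be the first sign array with $Q_k\le P_{\hat v_k}$, or a fixed array if there is none. Let $\mathrm{Ham}_{k,h}$ be the Hamming distance between $\hat v_{k,h}$ and $v_h$, and put $\mathrm{Ham}_k=\sum_h\mathrm{Ham}_{k,h}$.

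*The estimate is inaccurate.* Flipping one coordinate of $v$ changes the transitions of one layer by $2\zeta$. The relative entropy between the two real interactions is at most $\frac{16}3K(2\zeta)^2=\frac13$, so their total variation is at most $1/2$. For uniformly random $v$, each coordinate of $\hat v_k$ is therefore wrong with probability at least $1/4$. Thus $\mathbb E\,\mathrm{Ham}_k\ge n(H-1)/4$ on average over $v$.

*Inaccuracy forces stops.* Suppose $Q_k\le P_v$. Then $Q_k\le\min\{P_v,P_{\hat v_k}\}$. At every state of layer $h$, the action $a=v_h$ has stopping probability at least
$$\zeta\langle v_h,v_h-\hat v_{k,h}\rangle=2\zeta\,\mathrm{Ham}_{k,h}.$$
The agent's action has at least this stopping probability. Under the faithful law, episode $k$ is therefore stopped with conditional probability at least $1-e^{-2\zeta\mathrm{Ham}_k}\ge\zeta\,\mathrm{Ham}_k$.

We have $0\le\zeta\,\mathrm{Ham}_k\le1/8$. Accounting for the failure of domination and for the two changes of measure gives
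$$\Pr(\text{episode }k\text{ is stopped})\ge\zeta\,\mathbb E\,\mathrm{Ham}_k-2\delta$$
under the real law. Sum over $k$ and average over $v$. For some $v$, we get $\mathbb EN_\perp\ge K\zeta n(H-1)/4-2$, which is the claimed bound. ∎

**Proof of Theorem 4.** Put $\zeta=1/(4\sqrt A)$.

*Construction.* There are $A$ actions. The action at $s_0$ selects one of $G$ chains, and surplus actions select the first chain. The chains are indexed by pairs $j=(h,i)$ with $1\le h\le H-2$ and $1\le i\le d-1$.

Transitions within a chain ignore the action. Chain $(h,i)$ is deterministic except when it leaves layer $h$. There it draws a bit $b$, which the state remembers. For one special chain $j^*$, $\Pr(b=1)=\frac12-\zeta$. For the others, $\Pr(b=1)=\frac12$.

To realize this as a linear mixture, give deterministic transitions the feature $e_1$. Give the outcomes $b=1$ and $b=0$ the features $(e_1-e_{i+1})/2$ and $(e_1+e_{i+1})/2$. If $j^*=(h,i)$, set $\theta_h=e_1+2\zeta e_{i+1}$. All other layers have parameter $e_1$.

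Each chain $j$ has an unknown good action $a_j^*$. In every episode, action $a$ at state $(j,b)$ of layer $H-1$ has loss $(b+\mathbb I\{a\ne a_j^*\})/2$. All other losses are zero. We call an action $a\ne a_j^*$ at that layer a *miss*.

*Known transition.* Given $Q\le P$, choose a deterministic policy for the earlier layers that minimizes the expected loss from the bit. This policy uses a single chain. At the last layer, try the actions in turn until the good one is found, and keep it afterwards. Against any policy, the regret of an episode is at most half the probability of a miss. There are fewer than $A$ misses in total. Hence $R_0\equiv A/2$ is valid at all stopping times.

*Unknown transition.* Draw the $a_j^*$ independently and uniformly. Let $\mathbb P_j$ be the law of the interaction when $j^*=j$, and let $\mathbb P_0$ be its law when all bits are fair. Let $n_j$ be the number of visits to chain $j$. Under $\mathbb P_j$, the regret against the best policy is
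$$\mathbb E_j\big[\tfrac\zeta2(K-n_j)+\tfrac12\#\text{misses}\big].$$

Call a chain *saturated* once it has been visited $A/2$ times. Let $X$ be the final number of saturated chains. Among the first $A/2$ visits to chain $i$, let $U_i$ count those that begin before $a_i^*$ has been found.

Each such visit finds $a_i^*$ with conditional probability at most $2/A$. So $a_i^*$ is found within the first $A/2$ visits with probability at most $2\mathbb E_jU_i/A$. Saturation without finding it forces $U_i=A/2$, which also has probability at most $2\mathbb E_jU_i/A$. Hence $\mathbb E_jX\le\frac4A\sum_i\mathbb E_jU_i$, and
$$\mathbb E_j\#\text{misses}\ge\Big(1-\frac2A\Big)\sum_i\mathbb E_jU_i\ge\frac A8\,\mathbb E_jX.$$

Let $\mathcal E_j$ be the event that chain $j$ becomes saturated at a time when at most $G/2$ chains, including itself, are saturated. At most $G/2$ of these events occur. So $\mathbb P_0(\mathcal E_j)\le1/2$ for some $j$.

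This event is determined by the history up to the $(A/2)$-th visit to chain $j$, or up to episode $K$ if that comes first. On this stopped history, the relative entropy of $\mathbb P_0$ with respect to $\mathbb P_j$ is at most
$$\frac A2\cdot\Big(-\frac12\ln(1-4\zeta^2)\Big)\le2A\zeta^2=\frac18.$$
Pinsker's inequality gives $\mathbb P_j(\mathcal E_j)\le3/4$.

Outside $\mathcal E_j$, either $n_j<A/2\le K/2$ or $X>G/2$. In both cases, $\frac\zeta2(K-n_j)+\frac A{16}X\ge GA/32$. The regret under $\mathbb P_j$ is thus at least $GA/128=GR_0/64$. Some fixed choice of the good actions attains at least this average. ∎

**Proof of Theorem 5.** Take one action and $\mathcal S_1=\{+,-\}$. Let $\phi(\pm|s_0)=\frac12(1,\pm1)$ and $\theta_0=(1,2p-1)$, so that $P(+|s_0)=p$. The last transition has feature and parameter $e_1$. Consider $p\in\{\frac12,\frac12+\zeta\}$ with $\zeta=1/(4\sqrt K)$.

For the first step of episode $k$, put
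$$X_k=\mathbb I\{\text{the true state is }+\}-\mathbb I\{\text{the report is }+\}+Q_k(+|s_0).$$
Let $\mathcal F_k$ be the enlarged view just before this step. Under the real law, define $e_k=Q_k(+|s_0)-\Pr(\text{the report is }+\mid\mathcal F_k)$.

The variable $\operatorname{sign}(e_k)\big(Q_k(+|s_0)-\mathbb I\{\text{the report is }+\}\big)$ lies in $[-1,1]$. Its mean is $\mathbb E|e_k|$ under the real law and zero under a faithful law. Hence $\mathbb E|e_k|\le2\delta$.

Because the view includes the true state, $X_k$ is $\mathcal F_{k+1}$-measurable. Its conditional mean given $\mathcal F_k$ is $p+e_k$. The difference of the two indicators in $X_k$ is the indicator of an event that implies a stop. So the conditional variance of $X_k$ is at most the conditional probability of a stop. Orthogonality of martingale increments gives
$$\mathbb E\Big|\sum_kX_k-Kp\Big|\le\sqrt{\mathbb EN_\perp}+2\delta K\le\sqrt{\mathbb EN_\perp}+2.$$

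On the other hand, $\sum_kX_k$ is computed from $K$ Bernoulli samples and independent randomness. The two laws of these samples have relative entropy at most $1/3$, and hence total variation at most $1/2$. For one of the two values of $p$, the left side above is therefore at least $K\zeta/4=\sqrt K/16$. Since $K\ge4096$, we conclude that $\sqrt{\mathbb EN_\perp}\ge\sqrt K/32$. ∎

## D Computation

We count exact real arithmetic operations, including square roots and draws of uniform, exponential and normal variables.

The inverse and determinant of each $\Lambda_h$ are maintained by rank-one updates in $O(d^2)$ operations, and are copied at a refresh. An announcement is specified by the $H$ pairs $(\bar\Lambda_h,\bar\theta_h)$. All quantities of Section 4.1 for one pair $(s,a)$, including the row $Q_k(\cdot|s,a)$, take $O(Sd^2)$ operations. RESIM needs them only at the visited pair.

To sample $\mathsf G(t)$, draw $v\sim\mathcal N(0,1)$ and keep it with probability $(1+\bar F_t(v))/2$, repeating until a value is kept. Each trial succeeds with probability at least $(1-e^{-J})/2$ and takes $\mathrm{poly}(J)$ operations. This proves the running time in Theorem 1.
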